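\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\edge}{\mathfrak e}
\newcommand{\re}{\operatorname{Re}}
\title{The Exact Threshold for Pattern Formation in a Strongly Driven Neural Field of Renewal Neurons with Slow Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A bifurcation line shows where small perturbations of the asynchronous state start to grow. It leaves open whether large perturbations can sustain patterns at weaker coupling. We study this question for the neural field of Dumont and Tarniceriu, with exponential hazard, refractory period $T$ and a symmetric kernel of fixed shape. If the synaptic time constant exceeds $T/2\pi$ and the drive is sufficiently strong, we prove that the line cannot be improved: below it and on it, every solution converges to the asynchronous state, while periodic solutions exist arbitrarily close above it. The proof rests on an entropy identity that compares the activity with its value one refractory period earlier. Some restriction on the synapse is necessary. When the ratio $\tau$ of the synaptic time constant to $T$ is small, the drive is sufficiently strong and the kernel has positive mean, global convergence is lost at a fraction of the linear threshold that lies between constant multiples of $\tau$ and $\tau\log(1/\tau)$.
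\end{abstract}

{\bf Keywords:} Renewal neurons, Neural fields, Age-structured equations, Global stability, Turing--Hopf bifurcation

\section{Introduction}

Since Turing \cite{turing}, the usual way to predict a pattern has been to linearize around a uniform state and look for a growing mode. Neural fields carry this method to the cortex, both for firing rates \cite{amari} and for spiking cells \cite{byrne}. The method gives only one side of the answer. A linearly stable state may coexist with bumps, waves or synchronized firing, and then the true threshold for patterns lies below the computed one.

Dumont and Tarniceriu \cite{DT} formulated a neural field in which each cell is described by the time since its last spike. They derived a characteristic equation, solved it numerically for a bifurcation line in the plane of drive and coupling, and observed patterns in simulations above the line. We ask how far below that line a pattern can survive.

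For age-structured networks, the linear theory is well developed. The oscillatory instability of weakly noisy populations was analysed by Gerstner \cite{gerstner}, the response of Poisson neurons with a dead time was computed in \cite{deger}, and local stability with delay is studied in \cite{CCT2}. Global convergence has mainly been obtained when the equation is a small perturbation of a linear one \cite{PPS,MQW,CCT1}, and this includes the spatially extended model of \cite{ST}. Such conditions stop well short of the instability. Let $\rho$ be the stationary hazard in units of $1/T$. The proof of \cite[Theorem 2]{CCT1}, which allows a synaptic filter, requires the Lipschitz constant of the hazard to be at most of the order of the spectral gap divided by the maximal hazard. For the neurons considered here this means a coupling $O(\rho^{-4})$, whereas the instability occurs at order $\rho^{-1}$.

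The closest nonperturbative result is that of C\'aceres, Perthame, Salort and Torres \cite{CPST}. They reduce a network with an absolute refractory period to a delay equation, and prove convergence in the inhibitory and weakly excitatory cases by a maximum principle. Their coupling is instantaneous and has no spatial structure. For phase oscillators with gradient structure, linear and nonlinear thresholds can be compared through the free energy \cite{CGPS,MR}. As noted in \cite{CCT1}, the nonlinear elapsed-time model has lacked a useful functional of that kind.

We show that, for the hazard used in \cite{DT}, the linear and global thresholds are exactly equal when the synaptic time constant exceeds $T/2\pi$ and $\rho$ is sufficiently large. The initial data are arbitrary, and so are the dimension and the shape of the symmetric kernel. The simulations of \cite{DT} take the synaptic time constant equal to $T$, so the result applies to the strong-drive part of both of their bifurcation diagrams. For fast synapses and kernels of positive mean, again at strong drive, we construct oscillations below the line by an arbitrarily large factor. We also show that this factor is optimal up to a logarithm.

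The proof combines the reduction of \cite{CPST} with an entropy identity. Two classical ideas are used to exploit the identity: the Donsker--Varadhan variational formula for relative entropy, and frequency-domain multipliers from absolute stability theory \cite{IQC}. The example uses the known bifurcation diagram of the Bogdanov--Takens system \cite{LRW,perko,GGPT}.

Section 2 describes the model, and Section 3 locates the bifurcation line. Section 4 states the two theorems, and Section 5 discusses their scope. All proofs are in the appendix.

\section{The Mean-Field Equation}

Neurons are spread uniformly over the torus $\T^n=[-\pi,\pi]^n$. A cell of age $r$ with input $h$ fires at rate $e^hH(r-T)$, where $H$ is the Heaviside function. The external current is constant. We measure time in units of $T$ and normalize the age density to have mass one at each position. The model of \cite{DT} then reads
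\begin{equation}\label{model}
\begin{aligned}
&\partial_tq+\partial_rq=-e^{h}H(r-1)\,q,\\
&q(t,0,x)=A(t,x)=e^{h(t,x)}\int_1^\infty q(t,r,x)\,dr,\\
&\tau\partial_th=-h+I+K*A.
\end{aligned}
\end{equation}
In the notation of \cite{DT}, $I=I_{ext}+\log T$ and $K=J/((2\pi)^nT)$, and our $\tau$ is their synaptic time constant divided by $T$. The kernel $K\in L^1(\T^n)$ is real and even, so its Fourier coefficients $\hat K(k)=\int K(x)e^{-ik\cdot x}dx$ are real.

By a solution we mean the solution along characteristics with measurable data $q(0,\cdot,\cdot)\ge0$, $\int_0^\infty q(0,r,x)\,dr=1$, and bounded $h(0,\cdot)$. For $t\ge1$ the refractory cells are those that fired during the last unit of time. Hence
\begin{equation}\label{reduced}
A=e^hy,\qquad y(t,x)=1-\int_{t-1}^tA(s,x)\,ds .
\end{equation}

\section{The Asynchronous State}

Let $h_\infty$ be the input in a uniform steady state, and put
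\[
\rho=e^{h_\infty},\qquad \e=\frac1\rho,\qquad a=\frac1{1+\e}.
\]
Then
\[
A_\infty=a,\qquad q_\infty(r)=ae^{-\rho(r-1)_+},\qquad I=\log\rho-a\hat K(0).
\]
We use $\rho$ as the drive parameter, with $I$ given by the last formula. For couplings of order $\e$ we have $\rho=Te^{I_{ext}}(1+O(\e))$. We call the asynchronous state \emph{globally attracting} if every solution satisfies
\[
\sup_x\Big(|A(t,x)-a|+|h(t,x)-h_\infty|+\int_0^\infty|q(t,r,x)-q_\infty(r)|\,dr\Big)\longrightarrow0
\]
as $t\to\infty$.

Linearizing (\ref{reduced}) and the equation for $h$ on the mode $e^{\lambda t+ik\cdot x}$ gives the characteristic equation
\begin{equation}\label{char}
\mathcal C(\lambda,\gamma):=\frac{1-e^{-\lambda}}{\lambda}+\e-\frac{\e^2a\gamma}{1+\tau\lambda}=0,
\qquad \gamma=\rho\hat K(k).
\end{equation}
Up to the factor $\rho\lambda/(\rho+\lambda)$, this is the characteristic function of \cite{DT}, once the double integral there is given a plus sign, as conservation of mass requires. Set
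\[
\gamma_0=\frac{1+4\pi^2\tau^2}{2\tau}.
\]

\begin{lemma}\label{linear}
Fix $\tau>0$ and $\Gamma>\gamma_0$. For sufficiently large $\rho$ there are numbers $\gamma_*=\gamma_0+O(\e)$ and $\Omega=2\pi+O(\e)$, depending only on $\rho$ and $\tau$, with the following properties.
\begin{itemize}
\item For $-\Gamma\le\gamma<\gamma_*$, equation (\ref{char}) has no root with $\re\lambda\ge0$.
\item For $\gamma=\gamma_*$, its roots with $\re\lambda\ge0$ are exactly $\pm i\Omega$.
\item For $\gamma_*<\gamma\le\Gamma$, it has a root with $\re\lambda>0$.
\end{itemize}
\end{lemma}

Thus the first instability at strong drive is oscillatory. Write $K=J_sK_1$, where the shape $K_1$ is fixed and has a positive Fourier coefficient. The bifurcation line is
\[
J_{\rm lin}=\frac{\gamma_*}{\rho\,\max_k\hat K_1(k)} .
\]
For the ring network of \cite{DT}, its leading term at strong drive is approximately $212\,e^{-I_{ext}}$.

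\section{The Threshold for Patterns}

At fixed $\rho$ and $\tau$, define
\[
J_{\rm gl}=\inf\{J_s\ge0:\ \text{the asynchronous state is not globally attracting}\}.
\]
Below $J_{\rm gl}$ no pattern persists, whether stationary, periodic or irregular.

\begin{theorem}[Slow synapses]\label{slow}
Let $\tau>1/(2\pi)$ and $\Gamma>\gamma_0$. There is $\rho_0(\tau,\Gamma)$ such that the following holds for all $\rho\ge\rho_0$, in every dimension, and for every real even kernel with
\[
\rho\|K\|_1\le\Gamma,\qquad \rho\hat K(k)\le\gamma_*\quad\text{for all }k\in\mathbb Z^n .
\]
\begin{enumerate}
\item[(a)] The asynchronous state is globally attracting.
\item[(b)] Suppose that $\rho\hat K(k)=\gamma_*$ for some $k$. Then there are numbers $s_j>1$, $s_j\to1$, such that the network with kernel $s_jK$ has a nonconstant solution $A=a+b_j(\omega_jt+k\cdot x)$, where $b_j$ is $2\pi$-periodic and $\omega_j\to\Omega$.
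\end{enumerate}
\end{theorem}

For a fixed shape $K_1$ and $0\le J_s\le J_{\rm lin}$, the bound on $\rho\|K\|_1$ holds with a $\Gamma$ that depends only on $K_1$ and $\tau$. Therefore
\[
J_{\rm gl}=J_{\rm lin}\qquad\text{for }\tau>\frac1{2\pi}\text{ and all sufficiently large }\rho .
\]
This is an equality at finite $\rho$, with no error term.

The proof starts from the relative entropy of $A(t-1)$ with respect to $A(t)$. Its time integral equals a quadratic form in the activity, up to boundary terms. After a suitable correction, this identity controls all temporal frequencies except those near $\pm2\pi$. An oscillation at those frequencies generates a second harmonic, and the same identity then controls the fourth power of its amplitude. This quartic bound absorbs the errors, even on the bifurcation line.

For fast synapses the conclusion fails.

\begin{theorem}[Fast synapses]\label{fast}
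There are absolute constants $c_0,\tau_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For any $\tau>0$, if $\rho\ge\max(1,1/\tau)$ and $\rho\|K\|_1\le c_0$, then the asynchronous state is globally attracting.
\item[(b)] For each $0<\tau<\tau_0$ and all sufficiently large $\rho$, there is $g>0$ with
\[
\rho g\le4\log(1/\tau)
\]
such that every network with $\hat K(0)=g$ has a nonconstant, time-periodic, spatially uniform solution.
\end{enumerate}
\end{theorem}

Since $\gamma_0\sim1/(2\tau)$ as $\tau\to0$, every shape with $\hat K_1(0)>0$ satisfies
\[
c\,\tau\le\frac{J_{\rm gl}}{J_{\rm lin}}\le C\,\tau\log\frac1\tau
\]
for $\tau<\tau_0$ and $\rho$ sufficiently large in terms of $\tau$ and $K_1$. Here $c,C>0$ depend only on $K_1$. The torus kernel of \cite{DT} has positive mean. For that kernel at strong drive, the bifurcation line is therefore exact at $\tau=1$, and overestimates the global threshold by an unbounded factor as $\tau\to0$.

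\section{Conclusion}

At strong drive, the reliability of the linear analysis depends on the synaptic time constant. For $\tau>1/(2\pi)$, the characteristic equation gives the exact coupling at which global convergence ends. For small $\tau$ and a kernel of positive mean, synchronized firing exists deep inside the linearly stable region.

We have not computed $\rho_0$, so we do not claim that it lies below the drives simulated in \cite{DT}. We give no rate of convergence, and we do not claim that $1/(2\pi)$ is optimal. The stability of the oscillations in Theorem \ref{fast} is not addressed. It remains open whether their logarithmic factor is necessary, and whether a similar gap occurs for kernels of zero mean, such as the ring kernel of \cite{DT}.

\appendix
\section{Proofs for Slow Synapses}

Sections \ref{sA1} and \ref{sA2} hold for every $\tau>0$. In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\tau$ and $\Gamma$.

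\subsection{The characteristic equation}\label{sA1}

\begin{proof}[Proof of Lemma \ref{linear}]
A root satisfies
\begin{equation}\label{char2}
e^{-\lambda}=1+\e\lambda-\frac{\e^2a\gamma\lambda}{1+\tau\lambda}.
\end{equation}
If $\re\lambda\ge0$, then $|1+\e\lambda|\le1+C\e^2$, and so $|\lambda|\le C$. At $\e=0$ the zeros of $\mathcal C$ are the simple zeros $2\pi ij$, $j\in\mathbb Z\setminus\{0\}$. For small $\e$, every root in the closed right half-plane therefore belongs to one of finitely many analytic branches $\lambda_j(\e,\gamma)=2\pi ij+O(\e)$.

Taking the logarithm of the modulus in (\ref{char2}) gives
\[
(1+\e)\re\lambda_j=\e^2\re\Big(\frac{\lambda_j^2}2+\frac{\gamma\lambda_j}{1+\tau\lambda_j}\Big)+O(\e^3).
\]
Hence
\[
\e^{-2}\re\lambda_j=2\pi^2j^2\Big(\frac{2\tau\gamma}{1+4\pi^2\tau^2j^2}-1\Big)+O(\e).
\]
By analyticity this expansion may be differentiated in $\gamma$. Thus $\re\lambda_1$ is increasing in $\gamma$ and has one zero $\gamma_*=\gamma_0+O(\e)$. The branches with $|j|\ge2$ have negative real part for $\gamma\le\gamma_*$. Define $\Omega$ by $i\Omega=\lambda_1(\e,\gamma_*)$.
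\end{proof}

\subsection{The entropy identity}\label{sA2}

The integral of $A$ over any unit time interval is at most one. Consequently $u=h-h_\infty$ is bounded, and so are $A$ and $u_t$. In particular, the local solution given by the contraction principle is global. Following characteristics for one unit of time gives $y\ge\exp(-\sup e^h)$ for $t\ge1$. Thus $A$ is also bounded away from zero for $t\ge1$.

Conversely, a positive periodic solution of (\ref{reduced}) and of the equation for $h$ gives a solution of (\ref{model}), as in \cite{CPST}. Put
\begin{equation}\label{qformula}
q(t,r,x)=A(t-r,x)\exp\Big(-\int_{t-(r-1)_+}^te^{h(s,x)}ds\Big).
\end{equation}
Both $y$ and $\int_1^\infty q\,dr$ are bounded solutions on $\R$ of $Y_t=A(t-1)-e^hY$, so they agree.

Now fix a solution and a time $L>3$. We write $O_*$ for a quantity bounded independently of $L$; the bound may depend on the solution and on all parameters. We write $\edge$ for any function such that
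\[
|\edge(t,x)|\le O_*\cdot\big(e^{-|t|/\tau}+e^{-|t-L|/\tau}\big).
\]
Integrals and norms of functions of $(t,x)$ are over $\R\times\T^n$. Let $\kappa(t)=\tau^{-1}e^{-t/\tau}H(t)$, and define
\[
B=(A-a)\mathbf 1_{[1,L]}(t),\qquad P=a+B,\qquad U=\kappa*_tK*_xB,
\]
\[
\M B(t)=\int_{t-1}^tB(s)\,ds,\qquad f_-(t)=f(t-1),\qquad \Phi(s)=e^s-1-s.
\]
Since $\int_{t-1}^t|B|\le2$, we have
\begin{equation}\label{Ubound}
\|U\|_\infty\le2(1+1/\tau)\|K\|_1 .
\end{equation}
On $[2,L]$ we have $y=\e a-\M B$ and $u-U=u(1,x)e^{-(t-1)/\tau}$. So (\ref{reduced}) gives, on the whole time axis,
\begin{equation}\label{trunc}
\e a-\M B=\e Pe^{-U}+\edge .
\end{equation}
Equivalently,
\begin{equation}\label{eqB}
\M B+\e(B-aU)=-\e N+\edge,\qquad N=-BU+P\,\Phi(-U).
\end{equation}

\begin{lemma}\label{entropy}
$\displaystyle\int P_-\log\frac{P_-}{P}=\int(B-B_-)U+O_*$.
\end{lemma}

\begin{proof}
The function $P\log P-a\log a$ has compact support, and its integral is invariant under time shifts. The left side therefore equals $\int(P-P_-)\log P$. On $[2,L]$ we have $P-P_-=-y_t$ and $\log P=u+\log(\rho y)$. The term $y_t\log(\rho y)$ is the derivative of a bounded function. Replacing $u$ by $U$ costs $O_*$, and so do the intervals $[1,2]$ and $[L,L+1]$.
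\end{proof}

\begin{lemma}\label{conv}
If $\|U\|_4=O_*$, the solution converges to the asynchronous state in the sense of Section 3.
\end{lemma}

\begin{proof}
Letting $L\to\infty$ gives $u\in L^4([1,\infty)\times\T^n)$. Since $u_t$ is bounded, $u(t)\to0$ in $L^4(\T^n)$. By (\ref{reduced}), $b=A-a$ solves
\begin{equation}\label{volt}
b(t)+\rho\int_{t-1}^tb(s)\,ds=A(1-e^{-u}),\qquad t\ge1.
\end{equation}
The function $1+\rho(1-e^{-\lambda})/\lambda$ has no zero with $\re\lambda\ge0$. Indeed, a zero would satisfy $|\lambda+\rho|\le\rho$, which forces $\lambda=0$, where the value is $1+\rho$. The Paley--Wiener theorem \cite[Chapter 2]{GLS} says that an integrable Volterra kernel with this nonvanishing property has an integrable resolvent. Hence $b(t)\to0$ in $L^4(\T^n)$.

As $b$ is bounded and $K\in L^1$, it follows that $K*b\to0$ uniformly in $x$. Then $u\to0$ uniformly, and (\ref{volt}) gives $b\to0$ uniformly. Formula (\ref{qformula}), valid for $r<t$, gives uniform convergence of $q$ on bounded age intervals. Since $q$ and $q_\infty$ have mass one, convergence in $L^1(dr)$ follows, uniformly in $x$.
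\end{proof}

\subsection{The nonlinear terms}

Assume from now on the hypotheses of Theorem \ref{slow}, with $\e$ small. Fix a smooth function $0\le\chi\le1$, supported in $|\omega-2\pi|<1/2$ and equal to one on $|\omega-2\pi|\le1/4$. Let $Z$ be the result of applying the temporal Fourier multiplier $\chi$ to $B$. Put
\[
R=B-Z-\bar Z,\qquad \E=\|R\|_2^2+\|Z\|_4^4<\infty .
\]
We shall prove that $\E=O_*$.

Call $f$ \emph{filtered} if $f=\nu*B$ for a complex measure $\nu$ on $\R\times\T^n$ of total variation at most $C$. Call it \emph{regular} if, in addition, $\|f\|_\infty\le C$. Define
\[
\psi(t)=\int_0^1(1-r)B(t-r)\,dr,\qquad\text{so that}\qquad \psi_t=B-\M B .
\]
Because $\int_{t-1}^t|B|\le2$, the functions $Z$, $\psi$, $\kappa*B$ and $U/\e$ are regular. Their time derivatives are filtered. The function $B$ is filtered, but need not be regular.

\begin{lemma}\label{products}
If $f_1$ is regular and $f_2,f_3$ are filtered, then
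\[
\|f_1f_2\|_2^2\le C\E,\qquad \Big|\int f_1f_2f_3\Big|\le C\E .
\]
Moreover, $\|N\|_2\le C\e\sqrt\E$, and $|\int Nf|\le C\e\E$ for every filtered $f$.
\end{lemma}

\begin{proof}
Split $f=\nu*B$ into $f^Z=\nu*(Z+\bar Z)$ and $f^R=\nu*R$. Then
\[
\|f^Z\|_\infty\le C,\qquad \|f^Z\|_4^4\le C\E,\qquad \|f^R\|_2\le C\|R\|_2 .
\]
Since $f_1$ is regular, $f_1^R$ is bounded, and so $\|f_1\|_4^4\le C\E$. Thus
\[
\|f_1f_2\|_2\le\|f_1\|_4\|f_2^Z\|_4+\|f_1\|_\infty\|f_2^R\|_2\le C\sqrt\E .
\]
Next,
\[
f_1f_2f_3=(f_1f_2)f_3^R+(f_1f_3^Z)f_2^R+(f_2^Zf_3^Z)f_1^R+f_1^Zf_2^Zf_3^Z .
\]
The first three integrals are $O(\E)$ by Cauchy--Schwarz. The last is zero, since three frequencies within $1/2$ of $\pm2\pi$ cannot sum to zero.

Finally, $N=-BU+\frac a2U^2+O((|B|+|U|)U^2)$. This gives the $L^2$ bound. In $\int Nf$, the first two terms are covered by the trilinear estimate. The remainder contributes at most $C(\|BU\|_2+\|U^2\|_2)\|Uf\|_2\le C\e^2\E$.
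\end{proof}

\subsection{The corrected entropy}

On the mode $e^{i\omega t+ik\cdot x}$, with $\gamma=\rho\hat K(k)\in[-\Gamma,\gamma_*]$, the maps from $B$ to $\M B$, $\psi$ and $U$ have symbols
\[
m=\frac{1-e^{-i\omega}}{i\omega},\qquad \Psi=\frac{1-m}{i\omega},\qquad G=\frac{\e\gamma}{1+i\tau\omega}.
\]
The left side of (\ref{eqB}) has symbol
\[
\Lambda(\omega,\gamma)=m+\e(1-aG)=\mathcal C(i\omega,\gamma).
\]
For a function $F(\omega,\gamma)$, write
\[
\langle F\rangle=\sum_k\int F(\omega,\rho\hat K(k))\,|\hat B(\omega,k)|^2d\omega,
\]
normalized so that $\langle1\rangle=\|B\|_2^2$.

We introduce the corrector
\[
\xi=-4\pi^2\e\,\psi+\e^2(c_1\psi+c_2\,\kappa*B),
\]
with symbol $\Xi(\omega)$. The real numbers $c_1,c_2$ are chosen so that
\begin{equation}\label{match}
a\,\Xi(\Omega)=e^{-i\Omega}-1 .
\end{equation}
They exist and are $O(1)$. Indeed, by (\ref{char2}), both $e^{-i\Omega}-1$ and $-4\pi^2\e a\Psi(\Omega)$ equal $2\pi i\e+O(\e^2)$. Also, $\Psi(2\pi)=1/(2\pi i)$ and $1/(1+2\pi i\tau)$ are linearly independent over $\R$. In particular, $\xi/\e$ is regular and $\xi_t/\e$ is filtered.

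Define
\begin{equation}\label{hell}
\D=\int\Big(P_-\log\frac{P_-}{Pe^\xi}-P_-+Pe^\xi\Big)\ \ge\ \int\big(\sqrt{P_-}-\sqrt{Pe^\xi}\big)^2 .
\end{equation}
The inequality follows from $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$.

\begin{lemma}\label{balance}
We have $\e^{-2}\D+\langle Q\rangle=O(\e\E)+O_*$, where
\[
Q(\omega,\gamma)=-\frac1\e\re\big[i\omega(1-a\bar G)(G+\Xi)\big]-\frac a{2\e^2}|\Xi|^2 .
\]
\end{lemma}

\begin{proof}
Lemma \ref{entropy} and $\int(P-P_-)=0$ give
\[
\D=\int(B-B_-)(U+\xi)+\int P\Phi(\xi)+O_* .
\]
In the first integral, use $B-B_-=(\M B)_t$, integrate by parts, and apply (\ref{eqB}). The result is
\[
\e\int(B-aU+N)(U+\xi)_t+O_* .
\]
By Lemma \ref{products}, the contribution of $N$ is $O(\e^3\E)$.

In the second integral, expand
\[
P\Phi(\xi)=\tfrac a2\xi^2+\tfrac12B\xi^2+\tfrac a6\xi^3+O\big((|B|+|\xi|)|\xi|^3\big).
\]
The last two terms have integral $O(\e^3\E)$, and $\int B\xi^2=16\pi^4\e^2\int B\psi^2+O(\e^3\E)$. The remaining cubic term is nearly a total derivative. Since $\int\psi_t\psi^2=0$,
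\[
\int B\psi^2=\int(\M B)\psi^2=-\e\int(B-aU+N)\psi^2+O_*=O(\e\E)+O_* .
\]
Therefore
\[
\D=\e\int(B-aU)(U+\xi)_t+\frac a2\int\xi^2+O(\e^3\E)+O_* .
\]
Plancherel's theorem completes the proof.
\end{proof}

The next lemma is the only place where $\tau>1/(2\pi)$ is used.

\begin{lemma}\label{symbol}
Let $S=\{\omega:\ \big||\omega|-2\pi\big|\ge1/4\}$. There is a real number $\theta=O(1)$ such that, for all $\omega\in\R$ and $-\Gamma\le\gamma\le\gamma_*$,
\[
Q-\theta\re\Lambda+\e^{-1}|\Lambda|^2\ge c\,\mathbf 1_S(\omega).
\]
\end{lemma}

\begin{proof}
All terms are even in $\omega$. Uniformly in $\omega$ and $\gamma$, we have $Q=Q_0+O(\e)$, where
\[
Q_0=4\pi^2\re(1-m)-8\pi^4|\Psi|^2-\frac{\gamma\tau\omega^2}{1+\tau^2\omega^2}.
\]
On $|\omega-2\pi|\le1/4$ this expansion also holds with two derivatives.

\emph{Near $2\pi$.} At $(\Omega,\gamma_*)$ we have $\Lambda=0$. Thus $\e(1-aG)=-m$ and $aG=1+m/\e$. Using $i\Omega\bar m=e^{i\Omega}-1$ and (\ref{match}), we obtain
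\begin{align*}
\e^2Q(\Omega,\gamma_*)&=\re[i\Omega\bar mG]+\re[i\Omega\bar m\,\Xi]-\frac a2|\Xi|^2\\
&=\frac{1-\cos\Omega}a\,(-1+2-1)=0 .
\end{align*}
On $|\omega-2\pi|\le1/4$ we have $\partial_\omega\re\Lambda\ge c$, $\partial_\gamma\Lambda=O(\e^2)$ and $\partial_\gamma Q\le-c$. Let $\theta$ be the value of $\partial_\omega Q/\partial_\omega\re\Lambda$ at $(\Omega,\gamma_*)$, and put $d=\gamma_*-\gamma\ge0$. Taylor's formula gives
\[
Q-\theta\re\Lambda\ge cd-C(\omega-\Omega)^2,\qquad |\omega-\Omega|\le C(|\Lambda|+\e^2d).
\]
Hence $Q-\theta\re\Lambda\ge-C|\Lambda|^2$, which proves the claim on this interval.

\emph{On $S$.} Put $\sigma=2\pi\tau>1$. The zeros of $m$ in $S$ are the points $2\pi j$ with $|j|\ge2$, and
\[
Q_0(2\pi j,\gamma_0)=2\pi^2(j^2-1)\Big(\frac1{j^2}-\frac1{1+\sigma^2j^2}\Big)>0 .
\]
Also,
\[
\lim_{|\omega|\to\infty}Q_0(\omega,\gamma_0)=2\pi^2(1-\sigma^{-2})>0 .
\]
By compactness, $Q_0(\omega,\gamma_0)+C|m|^2\ge c$ on $S$. Since $Q_0$ is nonincreasing in $\gamma$, we have $Q\ge Q_0(\omega,\gamma_0)-C\e$. The claim now follows from $\Lambda=m+O(\e)$ and $|\theta\re\Lambda|\le|\Lambda|^2/(2\e)+\e\theta^2/2$.
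\end{proof}

The two terms added to $Q$ cost very little. By (\ref{eqB}) and Lemma \ref{products},
\[
\langle\re\Lambda\rangle=-\e\int BN+O_*=O(\e^2\E)+O_*,\qquad
\langle|\Lambda|^2\rangle\le C\e^4\E+O_* .
\]
Since $\|R\|_2^2\le\langle\mathbf 1_S\rangle$, Lemmas \ref{balance} and \ref{symbol} yield
\begin{equation}\label{first}
\e^{-2}\D+\|R\|_2^2\le C\e\E+O_* .
\end{equation}

\subsection{The second harmonic}

\begin{lemma}\label{second}
$\E\le C(\e^{-2}\D+\|R\|_2^2)+O_*$.
\end{lemma}

\begin{proof}
Let $W$ be the result of applying the multiplier $\chi$ to $\psi$, and let $\zeta=W^2$. The function $W$ is regular. Since $\Psi$ does not vanish on the support of $\chi$, we recover $Z$ from $W$ by convolution with a fixed Schwartz function. Hence
\[
\|Z\|_4^4\le C\|\zeta\|_2^2\le C\E .
\]
The temporal spectrum of $\zeta$ lies in $|\omega-4\pi|\le1$. It follows that
\begin{equation}\label{zeta}
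\|\zeta_t\|_2\le C\|\zeta\|_2,\qquad \Big|\int\bar\zeta\zeta_t\Big|\ge(4\pi-1)\|\zeta\|_2^2 .
\end{equation}
It also follows that $\zeta$ and $\zeta_t$ are orthogonal to $f^Z$ for every filtered $f$. With
\[
\mathcal R=\sqrt\E\,\|R\|_2+\e\E,
\]
we therefore have $|\int\bar\zeta f|+|\int\bar\zeta_tf|\le C\mathcal R$.

We test $\bar\zeta$ against
\[
\Delta=P_--Pe^\xi=-(\M B)_t-a\xi-P\Phi(\xi)-B\xi .
\]
The first term contributes $O(\e\mathcal R)+O_*$, by integration by parts, (\ref{eqB}) and the bound on $\|N\|_2$. The second contributes $O(\e\mathcal R)$. So does the third, since $\|P\Phi(\xi)\|_2\le C\e^2\sqrt\E$.

For the fourth term, use $B\psi=\frac12(\psi^2)_t+\psi\M B$ and (\ref{eqB}). They give
\[
-B\xi=2\pi^2\e(\psi^2)_t+F+\edge,\qquad \|F\|_2\le C\e^2\sqrt\E .
\]
Moreover, $\|\psi^2-(W+\bar W)^2\|_2\le C\|R\|_2$, and $\zeta_t$ is orthogonal to $|W|^2$ and to $\bar W^2$. Altogether,
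\begin{equation}\label{test}
\int\bar\zeta\Delta=2\pi^2\e\int\bar\zeta\zeta_t+O(\e\mathcal R)+O_* .
\end{equation}

On the other hand, (\ref{hell}) and Cauchy--Schwarz give
\[
\Big|\int\bar\zeta\Delta\Big|^2\le2\D\int|\zeta|^2(P_-+Pe^\xi)\le C\D\E .
\]
Here we used $\int|\zeta|^2|B|\le\|\zeta\|_2\|W\|_\infty\|WB\|_2\le C\E$, and the same bound for $B_-$. Together with (\ref{zeta}) and (\ref{test}), this shows that
\[
\E\le\|R\|_2^2+C\sqrt\E\,\big(\e^{-1}\sqrt\D+\|R\|_2\big)+C\e\E+O_* .
\]
Young's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}(a)]
Lemma \ref{second} and (\ref{first}) give $\E\le C\e\E+O_*$. The constant $C$ depends only on $\tau$ and $\Gamma$. Hence, for $\e$ small in terms of these two numbers, every solution has $\E=O_*$. Lemma \ref{products} gives $\|U\|_4=O_*$, and Lemma \ref{conv} applies.
\end{proof}

\subsection{Waves above the line}

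\begin{proof}[Proof of Theorem \ref{slow}(b)]
We use the standard Hopf argument. For the kernel $sK$, seek $A=a+b(\phi)$ with $\phi=\omega t+k\cdot x$ and real $b\in H^1(\R/2\pi\mathbb Z)$. The equation is
\[
F(b,\omega,s):=\M b+\e\big((a+b)e^{-s\,\kappa*K*b}-a\big)=0 .
\]
This map is $C^1$, because $jm'(j\omega)$ is bounded uniformly in $j$ for $\omega$ near $\Omega$. Its derivative in $b$ at $(0,\Omega,1)$ multiplies $e^{ij\phi}$ by $\Lambda(j\Omega,\rho\hat K(jk))$. By Lemma \ref{linear}, these numbers vanish only for $j=\pm1$. They tend to $\e$ as $|j|\to\infty$. At $(\Omega,\gamma_*)$, the numbers
\[
\partial_\omega\Lambda=\frac1{2\pi}+O(\e),\qquad \partial_\gamma\Lambda=-\frac{\e^2a}{1+i\tau\Omega}
\]
are linearly independent over $\R$.

Put $b=\eta(\cos\phi+w)$, with $w$ orthogonal to $e^{\pm i\phi}$. The map $F/\eta$ and its derivative in $(w,\omega,s)$ extend continuously to $\eta=0$. By the facts above, that derivative is invertible at $(0,\Omega,1)$. The implicit function theorem gives nonconstant positive solutions $A$ with $(\omega,s)\to(\Omega,1)$ as $\eta\to0$. Part (a) excludes $0\le s\le1$.
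\end{proof}

\section{Proofs for Fast Synapses}

In Sections \ref{sB1} and \ref{sB2}, the constants $c$ and $C$ are absolute.

\subsection{The lower bound}\label{sB1}

\begin{proof}[Proof of Theorem \ref{fast}(a)]
In the notation of Section \ref{sA2}, put $z=-\rho\M B$ and $f=B-z$. Then $|\hat z|=|\hat f|/|1+\e/m|$, where
\[
\frac1m=\frac\omega2\cot\frac\omega2+\frac{i\omega}2 .
\]
Thus $|1+\e/m|\ge\e|\omega|/2$ for all $\omega$, and $|1+\e/m|\ge1$ for $|\omega|\le\pi$. Consequently
\begin{equation}\label{gain}
\|z\|_2+\|z_t\|_2\le3\rho\|f\|_2 .
\end{equation}

Take $c_0\le1/4$, so that $\|U\|_\infty\le1$ by (\ref{Ubound}). Equation (\ref{trunc}) gives
\[
a+z=Pe^{-U}+\edge,\qquad f=(a+z)(e^U-1)+\edge .
\]
In particular, $|B|\le C(|z|+|U|)+|\edge|$. Since $\|U\|_p\le c_0\e\|B\|_p$, a small $c_0$ gives $\|U\|_p\le Cc_0\e\|z\|_p+O_*$ for $p=2,4$. By the inequalities of H\"older and Young,
\begin{equation}\label{fbound}
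\|f\|_2\le Cc_0\e\,(\|z\|_2+\|z\|_4^2)+O_* .
\end{equation}

On each interval $[j,j+1]$, at fixed $x$, the Gagliardo--Nirenberg inequality reads
\[
\|z\|_{L^4}^4\le C\|z\|_{L^1}^2\|z\|_{H^1}^2 .
\]
The formula for $a+z$ shows that $\|z\|_{L^1(j,j+1)}\le C$, except for $O_*$ values of $j$. On the exceptional intervals we use $|z|\le2\rho$. Summing in $j$ and integrating in $x$ gives
\[
\|z\|_4^2\le C(\|z\|_2+\|z_t\|_2)+O_* .
\]
For small $c_0$, this bound, (\ref{gain}) and (\ref{fbound}) imply $\|z\|_2+\|z_t\|_2=O_*$. Hence $\|U\|_4=O_*$, and Lemma \ref{conv} applies.
\end{proof}

\subsection{The limiting pulse}\label{sB2}

The profile of the oscillation comes from the planar system
\begin{equation}\label{planar}
X'=(\beta-v)X-\alpha\beta,\qquad v'=X-\alpha-v,\qquad \beta=\delta+\alpha,
\end{equation}
with $\delta>0$ and $0<\alpha<1$. Eliminating $X$ gives
\begin{equation}\label{lienard}
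v''=(\beta-1-v)v'+v(\delta-v).
\end{equation}
With $\mathsf x=\delta/2-v$, $\mathsf m=\delta/2$ and $\mathsf b=\mathsf m+\alpha-1$, this is the Bogdanov--Takens equation
\[
\mathsf x''=-\mathsf m^2+\mathsf b\,\mathsf x'+\mathsf x^2+\mathsf x\mathsf x' .
\]
We use the following result \cite{LRW,perko}, stated in these coordinates in \cite[Section 1]{GGPT}. For each $\mathsf m>0$ there is $\mathsf b^*\in(\mathsf m-1,\mathsf m)$ such that the equation has a unique limit cycle for $\mathsf b^*<\mathsf b<\mathsf m$, and this cycle is hyperbolic. It shrinks to the focus $\mathsf x=-\mathsf m$ as $\mathsf b\uparrow\mathsf m$. It tends to a loop through the saddle $\mathsf x=\mathsf m$ as $\mathsf b\downarrow\mathsf b^*$.

Thus (\ref{planar}) has a continuous family of hyperbolic cycles for $\alpha_*<\alpha<1$, where $\alpha_*>0$. Let $\ell$ be the period and $v_0=\min v$. Then $v_0\to\delta$ as $\alpha\uparrow1$, while $v_0\to0$ and $\ell\to\infty$ as $\alpha\downarrow\alpha_*$.

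At the minimum of $v$ we have $v''>0$, so $0<v_0<\delta$. A cycle meets each of the transversals $\{v'=0,\ 0<v<\delta\}$ and $\{v'=0,\ v>\delta\}$ once. It therefore consists of one rising arc and one falling arc. Also $X>0$ on the cycle, because $X>0$ at the minimum of $v$ and $X'<0$ wherever $X=0$.

\begin{lemma}\label{pulse}
If $\delta$ is sufficiently large and $v_0\le1$, then $\alpha\le e^{-0.3\delta}$ and $\int_0^\ell v\,ds\le2.2\,\delta$.
\end{lemma}

\begin{proof}
\emph{The rising arc.} Regard $w=v'>0$ as a function of $v$. Then
\[
\frac{dw}{dv}=\beta-1-v+\frac{v(\delta-v)}w .
\]
For $1\le v\le\delta$, dropping the last term gives $w\ge(v-1)(\delta-2-v/2)$. For $\delta\le v\le1.99\delta$, the last term is at least $-2\sqrt\delta$ as long as $w\ge\delta^{3/2}$. In that case $w\ge v(\delta-v/2)-C\delta^{3/2}\ge c\delta^2$, so the condition persists. The arc therefore reaches $v=1.99\delta$, and
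\begin{equation}\label{rise}
w\ge c\,\delta v\qquad(4\le v\le1.99\delta).
\end{equation}
Also $dw/dv\le5\delta$ when $v\le4$ and $w\ge1$. Hence $w(4)\le C\delta$.

\emph{The falling arc.} Here $0<X<v+\alpha$. For $v\ge\beta$,
\[
\frac{dX}{dv}=\frac{(v-\beta)X+\alpha\beta}{v+\alpha-X}\ge\frac{(v-\beta)X+\alpha\beta}{v+1}.
\]
It follows that $X\ge\alpha/2$ at $v=\beta+1$, and that
\[
X\le2\delta\exp\Big(-\int_v^{1.99\delta}\frac{r-\beta}{r+1}\,dr\Big)\qquad(\beta\le v\le1.99\delta).
\]
At $v=\beta+1$ the integral equals $(0.99-\log1.99)\delta+O(1)$. Since $0.99-\log1.99>0.301$, the bound on $\alpha$ follows.

The same estimate gives $X\le1$ at $v=1.8\delta$. At the end of the arc, $X=v_0+\alpha\le2$. There is no maximum of $X$ in between, because $X''=-v'X>0$ at a critical point. Hence $X\le2$ on this part of the arc, and
\begin{equation}\label{fall}
|v'|\ge v-2\qquad(4\le v\le1.8\delta).
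\end{equation}

\emph{The integral.} Integrate (\ref{lienard}) over the time interval on which $v\le4$. Since $|v'|\le C\delta$ at both ends, the integral of $v$ over this interval is $O(1)$. Integration over a full period gives $\int_0^\ell v(\delta-v)\,ds=0$. Discarding the region $v>1.8\delta$ and using (\ref{rise}) and (\ref{fall}), we obtain
\begin{align*}
0.8\,\delta\int_0^\ell v\,ds=\int_0^\ell v(1.8\delta-v)\,ds
&\le C\delta+\int_4^{1.8\delta}\frac{v(1.8\delta-v)}{v-2}\,dv\\
&=1.62\,\delta^2+O(\delta\log\delta).\qedhere
\end{align*}
\end{proof}

\subsection{From the pulse to the network}

\begin{proof}[Proof of Theorem \ref{fast}(b)]
Fix a small $\tau$ and put $\delta=3.5\log(1/\tau)$. Let $\alpha_1$ be the smallest $\alpha\in(\alpha_*,1)$ for which $v_0=1$. By Lemma \ref{pulse},
\begin{equation}\label{family}
\alpha\le\tau,\qquad \int_0^\ell X\,ds=\alpha\ell+\int_0^\ell v\,ds\le\tau\ell+2.2\,\delta
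\qquad(\alpha_*<\alpha\le\alpha_1).
\end{equation}
At $\alpha_1$ we have $v\ge1$, so $\ell\le2.2\,\delta<1/\tau$. Choose $\alpha_0\in(\alpha_*,\alpha_1)$ with $\ell>1/\tau$.

\emph{Perturbing the cycles.} For $\eta>0$, consider
\begin{equation}\label{advance}
Xe^{\eta(\beta-v)/2}=\frac1\eta\int_s^{s+\eta}X+\frac\eta2\alpha\beta,\qquad v'=X-\alpha-v .
\end{equation}
Let $D_\eta X=\frac2\eta\big(\frac1\eta\int_s^{s+\eta}X-X\big)$. Its symbol $d_\eta(\omega)$ tends to $i\omega$ in $C^1_{\rm loc}$ as $\eta\to0$, and satisfies
\[
\re d_\eta\le0,\qquad |d_\eta|\ge c\min(|\omega|,1/\eta),\qquad |\omega d_\eta'|\le C\min(|\omega|,1/\eta).
\]
Work in the space $H^1$ of $\ell$-periodic functions, rescaled to period one. The symbols of $(1-D_\eta)^{-1}$ and of its derivative in $\ell$ are $O(\eta+1/|\omega|)$, locally uniformly in $\ell$. These operators therefore converge in norm, as $\eta\to0$, to $(1-\partial_s)^{-1}$ and its derivative in $\ell$.

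Write (\ref{advance}) as
\[
X=(1-D_\eta)^{-1}\Big[X-\frac2\eta\big(e^{\eta(\beta-v)/2}-1\big)X+\alpha\beta\Big],\qquad v=(1+\partial_s)^{-1}(X-\alpha),
\]
and add the phase condition $v'(0)=0$. At $\eta=0$ this is the periodic problem for (\ref{planar}); we place the minimum of $v$ at $s=0$. Its linearization in $(X,\ell)$ is Fredholm of index zero. It is injective because the cycle is hyperbolic and $v''(0)\ne0$. The implicit function theorem with continuous parameters gives $\eta_0>0$ and solutions $(X,\ell)$ of (\ref{advance}) that depend continuously on $(\alpha,\eta)\in[\alpha_0,\alpha_1]\times[0,\eta_0]$. Each $X$ is positive and nonconstant.

\emph{Recovering the network.} For $\eta>0$, set
\[
\tilde\tau=\frac1{\ell-\eta},\qquad M=\int_0^\ell X\,ds+\frac{\eta^2\alpha\beta}2,
\]
\[
A(t)=\frac{X(t/\tilde\tau)}{\tilde\tau M},\qquad
h(t)=\frac\eta2\big(v(t/\tilde\tau)-\beta\big)-\log(\eta\tilde\tau).
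\]
With $s=t/\tilde\tau$, periodicity and (\ref{advance}) give
\[
1-\int_{t-1}^tA=\frac1M\Big(\int_s^{s+\eta}X+\frac{\eta^2\alpha\beta}2\Big)=Ae^{-h}.
\]
Moreover, $\tilde\tau h_t=-h+I+gA$, where
\[
g=\frac{\eta\tilde\tau M}2,\qquad I=-\frac\eta2(\alpha+\beta)-\log(\eta\tilde\tau).
\]
By (\ref{qformula}), this is a periodic solution of (\ref{model}), with time constant $\tilde\tau$, for every kernel with $\hat K(0)=g$. For small $\eta_0$, the equation $\log\tilde\rho=I+g\tilde\rho/(1+\tilde\rho)$ determines its drive $\tilde\rho$ uniquely and continuously. Uniformly in $\alpha\in[\alpha_0,\alpha_1]$,
\[
\frac1{\tilde\rho}=\eta\tilde\tau\,(1+O(\eta)),\qquad \tilde\rho g=\frac M2+O(\eta).
\]

\emph{Matching the parameters.} Extend $1/\tilde\rho$ by zero at $\eta=0$, and consider the continuous map
\[
(\alpha,\eta)\longmapsto\Big(\frac1{\tilde\tau}-\frac1\tau,\ \frac1{\tilde\rho}-\frac1\rho\Big).
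\]
For small $\eta_0$, its first component has opposite signs on the sides $\alpha=\alpha_0$ and $\alpha=\alpha_1$. For every sufficiently large $\rho$, its second component has opposite signs on the sides $\eta=0$ and $\eta=\eta_0$. The Poincar\'e--Miranda theorem gives a point where $\tilde\tau=\tau$ and $\tilde\rho=\rho$. If $\eta_0$ was chosen small enough, (\ref{family}) shows that at this point
\[
\rho g\le1+1.1\,\delta=1+3.85\log(1/\tau)\le4\log(1/\tau).\qedhere
\]
\end{proof}

\end{document}
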